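# The Aubin Criterion outside Thin Sets and Direction by Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aubin criterion derives metric regularity of a mapping with locally closed graph from one bound on the inverse graphical derivative, imposed at all nearby points of the graph and in all directions. We relax both requirements. If the derivative is surjective at nearby points, the bound is needed only outside an exceptional set. In finite dimensions this may be any thin set, for instance the part of the graph over a purely unrectifiable subset of either space. In Banach spaces it may be any uniformly thin set. We also show that it suffices to test each direction separately, with its own neighborhood, bound and exceptional set. Written in terms of the contingent variation, the first result gives the exact modulus and the second characterizes metric regularity, in all Banach spaces. In finite dimensions, the thin Borel sets form a maximal class of exceptional sets among those stable under countable unions and affine changes of variable in each space. There we also prove the convexified criterion outside sets of zero length, provided the convexified derivative is surjective at nearby points.

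*Keywords:* Metric regularity, graphical derivative, contingent variation, purely unrectifiable set, uniform boundedness

*2020 Mathematics Subject Classification:* 49J53, 49J52, 28A75

## 1. Introduction

We study how much must be known about the derivative of a set-valued mapping in order to conclude that the mapping is metrically regular. Let $X$ and $Y$ be real Banach spaces, and give $Z=X\times Y$ the norm $\|x\|+\|y\|$. Points of $Z$ are written $z=(x,y)$, $z'=(x',y')$, and so on. We write $\mathbb B_r(x)$ for a closed ball and $|I|$ for the Lebesgue measure of $I\subset\mathbb R$. The *length* of a set is its one-dimensional Hausdorff measure. For a nonnegative function $\varphi$ we put

$$\limsup_{z\to\bar z,\ z\in E}\varphi(z)=\inf_{r>0}\ \sup\{\varphi(z)\mid z\in E\cap\mathbb B_r(\bar z)\},\qquad \sup\emptyset=0 .$$

**Definition 1.1.** Let $F:X\rightrightarrows Y$ and $\bar z=(\bar x,\bar y)\in\operatorname{gph}F$. The *regularity modulus* $\operatorname{reg}F(\bar x|\bar y)$ is the infimum of all $\kappa>0$ for which

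$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }\bar z. \tag{1}$$

When it is finite, $F$ is called *metrically regular* at $\bar x$ for $\bar y$.

The modulus is also the infimum of the constants $\kappa$ in the Aubin property of $F^{-1}$, see [11, 12]:

$$d(x,F^{-1}(y'))\le\kappa\|y'-y\|\quad\text{for all }(x,y)\in\operatorname{gph}F\text{ near }\bar z\text{ and all }y'\text{ near }\bar y. \tag{2}$$

The graph is *locally closed* at $\bar z$ if it meets some closed ball around $\bar z$ in a closed set.

A pair $(u,v)$ is *tangent* to $\operatorname{gph}F$ at $z$ if $z+t_k(u_k,v_k)\in\operatorname{gph}F$ for some $t_k\downarrow0$ and $(u_k,v_k)\to(u,v)$. The tangent pairs form the graph of the *graphical derivative* $DF(z):X\rightrightarrows Y$. Their closed convex hull is the graph of the *convexified derivative* $D^{\star\star}F(z)$. For a positively homogeneous mapping $H$, the inner norm is $\|H\|^-=\sup_{\|v\|\le1}d(0,H(v))$.

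Building on work of Aubin and Frankowska [3], Dontchev, Quincampoix and Zlateva [11, Theorem 1.2] proved the *Aubin criterion*: if the graph is locally closed at $\bar z$, then

$$\operatorname{reg}F(\bar x|\bar y)\le\limsup_{z\to\bar z,\ z\in\operatorname{gph}F}\|DF(z)^{-1}\|^- . \tag{3}$$

They showed that equality holds when $\dim X<\infty$, and that $DF$ may be replaced by $D^{\star\star}F$ when $\dim Y<\infty$ as well.

For infinite-dimensional $X$ an exact formula requires a finer object. For $z\in\operatorname{gph}F$ and $v\in Y$ let

$$\sigma_F(z;v)=\liminf_{t\downarrow0,\ v'\to v}\frac{d(x,F^{-1}(y+tv'))}{t},\qquad \sigma_F(z)=\sup_{\|v\|\le1}\sigma_F(z;v).$$

The function $\sigma_F(z;\cdot)$ is positively homogeneous, and $\{v\mid\sigma_F(z;v)\le1\}$ is Frankowska's *contingent variation*. From the definitions,

$$\sigma_F(z;v)\le d(0,DF(z)^{-1}(v)),\quad\text{with equality if }\dim X<\infty. \tag{4}$$

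For the equality one extracts a convergent subsequence from the bounded difference quotients. Frankowska [14, Theorem 6.1 and Corollary 6.2] showed that the modulus equals the upper limit of $\sigma_F(z)$ over the graph; see also Ivanov and Zlateva [17].

We now describe the sets that can be left out of these upper limits. A *curve* is a Lipschitz image of a compact interval, and an *$L$-curve* is a $1$-Lipschitz image of $[0,L]$. A set is *purely unrectifiable* if it meets every curve in a set of zero length. For $E\subset Z$ put

$$h(E)=\inf\Big\{\sum_j\operatorname{diam}S_j+\sum_j\operatorname{diam}T_j\ \Big|\ E\subset\bigcup_j(S_j\times Y)\cup\bigcup_j(X\times T_j)\Big\},$$

where the families $S_j\subset X$ and $T_j\subset Y$ are countable. These sets may be taken all open or all closed. The function $h$ is monotone and countably subadditive.

**Definition 1.2.** A set $N\subset Z$ is *thin* if $h(N\cap\Gamma)=0$ for every curve $\Gamma\subset Z$. It is *uniformly thin* if for each $\varepsilon>0$ there is an open set $G\supset N$ with $h(G\cap\Gamma)<\varepsilon$ for every $1$-curve $\Gamma$. We call $N$ *negligible* if it is uniformly thin, or if it is thin and both $X$ and $Y$ are finite dimensional.

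The basic example is

$$N=(A\times Y)\cup(X\times B)\cup E,\qquad A\subset X,\ B\subset Y,\ E\subset Z\ \text{ purely unrectifiable}. \tag{5}$$

This set is thin. It is uniformly thin if, in addition, each of $A,B,E$ is $\sigma$-compact or has zero length (Proposition 2.1). Such sets can be large: a purely unrectifiable subset of $\mathbb R^m$ may be residual and may have Hausdorff dimension $m$.

Our main result is as follows.

**Theorem 1.3.** *Let $X$ and $Y$ be Banach spaces, and let the graph of $F:X\rightrightarrows Y$ be locally closed at $\bar z=(\bar x,\bar y)\in\operatorname{gph}F$.*

(a) *Suppose that, for all $z\in\operatorname{gph}F$ near $\bar z$, the function $\sigma_F(z;\cdot)$ is finite on $Y$. This holds in particular if $DF(z)$ is surjective for these $z$. Then for every negligible set $N$,*

$$\operatorname{reg}F(\bar x|\bar y)=\limsup_{z\to\bar z,\ z\in\operatorname{gph}F\setminus N}\sigma_F(z)\ \le\limsup_{z\to\bar z,\ z\in\operatorname{gph}F\setminus N}\|DF(z)^{-1}\|^-, \tag{6}$$

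*with equality throughout if $X$ is finite dimensional.*

(b) *$F$ is metrically regular at $\bar x$ for $\bar y$ if and only if for each $v\in Y$ there are a neighborhood $W_v$ of $\bar z$ and a negligible set $N_v$ such that $\sigma_F(\cdot\,;v)$ is finite on $\operatorname{gph}F\cap W_v$ and bounded on $(\operatorname{gph}F\cap W_v)\setminus N_v$. With $d(0,DF(\cdot)^{-1}(v))$ in place of $\sigma_F(\cdot\,;v)$, the condition is sufficient, and it is necessary if $X$ is finite dimensional.*

(c) *Let $X$ and $Y$ be finite dimensional, and let $D^{\star\star}F(z)$ be surjective for all $z\in\operatorname{gph}F$ near $\bar z$. Then for all sets $A\subset X$ and $B\subset Y$ of zero length,*

$$\operatorname{reg}F(\bar x|\bar y)=\limsup_{\substack{z\to\bar z,\ z\in\operatorname{gph}F\\ x\notin A,\ y\notin B}}\|D^{\star\star}F(z)^{-1}\|^- . \tag{7}$$

With empty exceptional sets, the hypotheses of (a) and (c) hold automatically whenever the corresponding upper limits are finite. So the theorem contains the three assertions of [11, Theorem 1.2], and Frankowska's formula for Banach spaces. At the exceptional points we ask only for finiteness, with no bound. This much cannot be dropped, as $F(x)=\{|x|\}$ on $\mathbb R$ with $N=\{(0,0)\}$ shows. Part (b) is a nonlinear uniform boundedness principle, since nothing in its hypothesis is uniform in $v$. For a bounded linear mapping it reduces to Banach's open mapping theorem.

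The second result shows that thinness is the right condition in finite dimensions. A *copy* of $N\subset X\times Y$ is its image under a map $(x,y)\mapsto(L_1x+a_1,L_2y+a_2)$ with $L_1,L_2$ linear and invertible.

**Theorem 1.4.** *Let $X$ and $Y$ be finite dimensional, and let $N\subset X\times Y$ be a Borel set that is not thin. Then there is a mapping $F:X\rightrightarrows Y$ with closed graph such that:*

- *$\|DF(z)^{-1}\|^-<\infty$ for every $z\in\operatorname{gph}F$;*
- *$\|DF(z)^{-1}\|^-=0$ for every $z\in\operatorname{gph}F$ outside the union of countably many copies of $N$ and a set of zero length;*
- *$F$ fails to be metrically regular at some point of its graph.*

Thus (6) fails for every family of Borel sets that strictly contains the thin Borel sets and is stable under countable unions and copies. Taking for $N$ a segment parallel to neither factor, we see that for $\dim Y\ge2$ a bound for Lebesgue almost every $y$ is not enough. Theorem 1.4 does not decide whether a given individual set can be discarded. We also do not know whether (7) holds outside every thin set.

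The derivative criteria known to us, both primal [3, 10, 11, 14, 17] and in terms of regular coderivatives [18], impose one bound at all nearby points and in all directions. See [16, Section 5] for a survey. Exceptional sets are classical for Dini derivatives of functions of one variable [19], and they appear in results on pointwise Lipschitz constants such as [4]. The usual reduction to almost every line is not available here, because a tangent vector prescribes a direction only approximately.

Several of our tools are adapted from other work. Uniform thinness is modeled on the uniform pure unrectifiability of Alberti, Csörnyei and Preiss [1]. Proposition 2.1 and the shortcuts in Lemma 2.3 adapt arguments of Aliaga, Gartland, Petitjean and Procházka [2, Section 2], which follow Bate [5]. The choice of almost maximal steps in Section 2 is the device behind the Brézis–Browder principle [7]. The category argument for (b) follows Banach's; Borwein and Strojwas [6] used such arguments for directionally Lipschitzian functions. The nested construction in Section 4 is inspired by Besicovitch's continuous function without one-sided derivatives.

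Section 2 proves a covering theorem for a single direction. Theorems 1.3 and 1.4 are proved in Sections 3 and 4. Section 5 gives applications to constraint systems and to gradients of differentiable functions. We shall use the classical Banach–Graves iteration in the following form.

**Proposition 1.5.** *Let $\operatorname{gph}F$ be locally closed at $\bar z\in\operatorname{gph}F$, let $\kappa>0$ and let $0<\theta<1$. Suppose there is $r>0$ such that, for each $z\in\operatorname{gph}F\cap\mathbb B_r(\bar z)$ and each $w\in Y$ with $0<\|w\|\le r$, some $z'\in\operatorname{gph}F$ satisfies*

$$\|x'-x\|\le\kappa\|w\|,\qquad\|y'-y-w\|\le\theta\|w\|.$$

*Then $\operatorname{reg}F(\bar x|\bar y)\le\kappa/(1-\theta)$.*

**Proof.** Take $z_0\in\operatorname{gph}F$ close to $\bar z$ and $\hat y$ close to $\bar y$. Obtain $z_{k+1}$ from $z_k$ with $w=\hat y-y_k$, putting $z_{k+1}=z_k$ if $w=0$. Then $\|\hat y-y_k\|\le\theta^k\|\hat y-y_0\|$ and $\|x_{k+1}-x_k\|\le\kappa\theta^k\|\hat y-y_0\|$. So the iterates stay near $\bar z$ and converge to a point $(\hat x,\hat y)\in\operatorname{gph}F$ with $\|\hat x-x_0\|\le\kappa\|\hat y-y_0\|/(1-\theta)$. This is (2). □

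## 2. A directional covering theorem

The thin sets and the uniformly thin sets are both stable under subsets and countable unions. For unions of uniformly thin sets, use $2^{-j}\varepsilon$ for the $j$-th set. By subdividing curves, the $1$-curves in Definition 1.2 may be replaced by $L$-curves for any fixed $L$.

**Proposition 2.1.** *Every $\sigma$-compact thin set is uniformly thin. The set* (5) *is thin, and it is uniformly thin if each of $A,B,E$ is $\sigma$-compact or has zero length.*

**Proof.** Suppose that $K$ is compact and thin but not uniformly thin. Then there are $\varepsilon>0$ and $1$-Lipschitz maps $\gamma_k:[0,1]\to Z$ such that the sets

$$E_k=\{\gamma_k(t)\mid d(\gamma_k(t),K)<1/k\}$$

satisfy $h(E_k)\ge\varepsilon$. Along a subsequence, the nonempty compact sets

$$R_k=\{(t,z)\in[0,1]\times K\mid\|\gamma_k(t)-z\|\le1/k\}$$

converge in the Hausdorff metric to a compact set $R$. Any two points $(t,z),(t',z')\in R$ satisfy $\|z-z'\|\le|t-t'|$. Hence $R$ is the graph of a Lipschitz map on a compact subset of $[0,1]$, and this map extends affinely across the gaps. Its range $K_0\subset K$ therefore lies on a curve, so $h(K_0)=0$. Choose an open set $U\supset K_0$ with $h(U)<\varepsilon$. Since $K_0$ is compact, $E_k\subset U$ for large $k$ in the subsequence, a contradiction. This proves the first assertion.

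The projections of a curve to $X$ and $Y$ are curves, and $h$ of a set is at most the length of either of its projections. So (5) is thin. A set of zero length has open covers with arbitrarily small sum of diameters, which gives uniform thinness in that case.

It remains to treat $A\times Y$ for a compact purely unrectifiable $A$; the set $X\times B$ is symmetric. Apply the first assertion in $X\times X$ to $\{(a,a)\mid a\in A\}$, and restrict to the diagonal. This gives an open set $G_X\supset A$ whose intersection with any $1$-curve in $X$ is covered by sets with sum of diameters less than $\varepsilon$. Then $G=G_X\times Y$ is as required. □

**Theorem 2.2.** *Let $F:X\rightrightarrows Y$, and let $W\subset Z$ be such that $M=\operatorname{gph}F\cap W$ is closed. Let $\|v\|=1$ and $0\le b<c$. Suppose that $\sigma_F(\cdot\,;v)$ is finite on $M$, and put*

$$N=\{z\in M\mid\sigma_F(z;v)>b\}.$$

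*Assume either that $N$ is uniformly thin, or that $N$ is thin and $M$ is compact. Then*

$$y_0+\tau v\in\operatorname{cl}F(\mathbb B_{c\tau}(x_0)) \tag{8}$$

*whenever $z_0\in M$, $0<\tau\le1$ and $\mathbb B_{c\tau}(x_0)\times\mathbb B_{2\tau}(y_0)\subset W$.*

**Proof.** The function $\sigma_F(\cdot\,;v)$ is the increasing limit of the upper semicontinuous functions

$$s_j(z)=\inf\{\|x'-x\|/t\mid z'\in\operatorname{gph}F,\ 0<t<1/j,\ \|y'-y-tv\|<t/j\}.$$

Hence $N$ is the union of the closed sets $\{z\in M\mid s_j(z)\ge b+1/j\}$. If $M$ is compact, then $N$ is $\sigma$-compact. By Proposition 2.1, $N$ is uniformly thin under either assumption.

Fix $z_0$ and $\tau$ as in the statement. Choose $a\in(b,c)$ and $\varepsilon\in(0,1]$ with $a\tau+\varepsilon\le c\tau$, and set $\varepsilon_n=2^{-n}\varepsilon/3$. For $n\ge1$ choose an open set $G_n\supset N$ such that

$$h(G_n\cap\Gamma)<\varepsilon_n\quad\text{for every }(a+n+3)\text{-curve }\Gamma. \tag{9}$$

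Put $w_0=a$ and $w_n=a+\mathbf 1_{G_1}+\dots+\mathbf 1_{G_n}$.

Call a continuous piecewise affine path $\gamma=(\xi,\eta):[\alpha,\beta]\to Z$ *admissible* if $\beta-\alpha\le1$ and $\|\eta'-v\|\le1/2$ on each piece. The path need not lie in the graph. It satisfies $\|\eta(t)-\eta(s)\|\ge|t-s|/2$. Define

$$e_n(\gamma)=\int_\alpha^\beta\big(\|\xi'(t)\|-w_n(\gamma(t))\big)^+dt .$$

The next lemma says that high speed inside the sets $G_n$ produces little displacement.

**Lemma 2.3.** *If $\gamma$ is admissible and $e_k(\gamma)=0$ for some $k$, then*

$$\|\xi(\beta)-\xi(\alpha)\|\le(a+n)(\beta-\alpha)+2^{-n}\varepsilon\quad\text{for every }n\ge0. \tag{10}$$

**Proof of Lemma 2.3.** We first prove the following claim. If $n\ge1$ and $\gamma$ is any admissible path with $e_n(\gamma)\le1$, then there is an admissible path $\tilde\gamma$, on the same interval and with the same endpoints, such that

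$$e_{n-1}(\tilde\gamma)\le e_n(\gamma)+3\varepsilon_n. \tag{11}$$

We have $\int\|\gamma'\|\le(a+n)+1+3/2$, so (9) applies to the image of $\gamma$. Its part in $G_n$ is thus covered by sets $S_j\times Y$ and $X\times T_j$, with $S_j,T_j$ closed and

$$\sum_j\operatorname{diam}S_j+\sum_j\operatorname{diam}T_j<\varepsilon_n .$$

The set $H=\bigcup_j\eta^{-1}(T_j)$ has measure at most $2\sum_j\operatorname{diam}T_j$. The sets $I_j=\xi^{-1}(S_j)$ are compact. Choose $m$ such that $|\bigcup_jI_j\setminus\bigcup_{j\le m}I_j|<\varepsilon_n$.

We can cover $I_1\cup\dots\cup I_m$ by finitely many non-overlapping compact intervals, possibly degenerate, each having both ends in one $I_j$, with different intervals using different indices $j$. Indeed, take a set $I_j$ containing the least point of the union and use $[\min I_j,\max I_j]$. Then continue by induction with the other $m-1$ sets intersected with $[\max I_j,\infty)$.

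On each of these intervals replace $\gamma$ by the affine path with the same endpoints. The new path $\tilde\gamma$ is admissible, since averages of $\eta'$ lie in $\mathbb B_{1/2}(v)$. The interval with index $j$ contributes at most $\operatorname{diam}S_j$ to $e_{n-1}(\tilde\gamma)$. Outside the intervals, the integrand of $e_{n-1}(\tilde\gamma)$ exceeds that of $e_n(\gamma)$ by at most $1$, and only at times when $\gamma(t)\in G_n$. These remaining times have measure at most $|H|+\varepsilon_n$. Adding the contributions gives (11).

Now let $e_k(\gamma)=0$ and fix $n$. If $k>n$, apply the claim at the levels $k,k-1,\dots,n+1$. This is allowed because $\sum_{j\ge1}3\varepsilon_j=\varepsilon\le1$. If $k\le n$, then already $e_n(\gamma)=0$. In both cases we obtain a path with the endpoints of $\gamma$ and with $e_n\le2^{-n}\varepsilon$. Since $w_n\le a+n$, integrating the speed of its $X$-component gives (10). □

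We return to Theorem 2.2. Fix $\delta\in(0,1/2]$. For two elements of $[0,\tau)\times\operatorname{gph}F$, call $(t',z')$ a *successor* of $(t,z)$ if $t'>t$ and, for some $n\ge0$,

$$\|y'-y-(t'-t)v\|<\delta(t'-t),\quad\|x'-x\|<(a+n)(t'-t),\quad[z,z']\subset G_1\cap\dots\cap G_n. \tag{12}$$

For $n=0$ the last condition is void. We need three facts.

(i) *Every $(t,z)\in[0,\tau)\times M$ has a successor.* If $z\notin N$, then $\sigma_F(z;v)<a$, and the definition of $\sigma_F$ gives a successor with $n=0$. If $z\in N$, choose $n$ with $\sigma_F(z;v)<a+n$. The first two conditions in (12) can then be met with $t'-t$ arbitrarily small. The third follows, because $G_1\cap\dots\cap G_n$ contains a ball around $z$.

(ii) *A successor of $(t,z)$ is a successor of every element close enough to $(t,z)$.* The inequalities in (12) are strict, and the segment is a compact subset of an open set.

(iii) *The polygonal path through a finite chain of successors satisfies* (10). It is admissible, and $e_k$ vanishes on it when $k$ is the largest of the integers $n$ used.

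By (iii) with $n=0$, any element $(t,z)$ of a chain starting at $(0,z_0)$ satisfies

$$\|x-x_0\|\le a\tau+\varepsilon\le c\tau,\qquad\|y-y_0-tv\|\le\delta t. \tag{13}$$

In particular $z\in M$. By (i) we can therefore build an infinite chain $(t_k,z_k)$ from $(0,z_0)$. We choose it so that $t_{k+1}-t_k$ is at least half the supremum of $t'-t_k$ over all successors $(t',z')$ of $(t_k,z_k)$.

The times $t_k$ increase to some $t_*\le\tau$, and $(y_k)$ is a Cauchy sequence by (12). By (iii),

$$\limsup_{k,l\to\infty}\|x_l-x_k\|\le2^{-n}\varepsilon\quad\text{for every }n,$$

so $(x_k)$ is a Cauchy sequence too. Thus $z_k\to z_*\in M$, and $(t_*,z_*)$ satisfies (13).

If $t_*<\tau$, then $(t_*,z_*)$ has a successor $(t',z')$. By (ii), $t_{k+1}-t_k\ge(t'-t_*)/2$ for all large $k$, which is impossible. So $t_*=\tau$, and (13) gives $d(y_0+\tau v,F(\mathbb B_{c\tau}(x_0)))\le\delta\tau$. Letting $\delta\downarrow0$ proves (8). □

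## 3. Proof of Theorem 1.3

*Step 1. The lower bounds for the modulus.*

Let (1) hold with a constant $\kappa$. For $z\in\operatorname{gph}F$ near $\bar z$, any $v\in Y$ and small $t>0$,

$$d(x,F^{-1}(y+tv))\le\kappa\,d(y+tv,F(x))\le\kappa t\|v\|.$$

Hence $\sigma_F(z;v)\le\kappa\|v\|$. It follows that the first upper limit in (6) is at most the modulus, and that the condition in (b) is necessary, with $N_v=\emptyset$. If $\dim X<\infty$, then (4) gives

$$\|D^{\star\star}F(z)^{-1}\|^-\le\|DF(z)^{-1}\|^-=\sigma_F(z),$$

so the right side of (7) is at most the modulus too. By (4), the assertions about $DF$ in (a) and (b) follow from those about $\sigma_F$.

*Step 2. The upper bound in* (a).

Suppose the first upper limit in (6) is finite, and take $b<c$ with $b$ larger than this limit. Choose a closed ball $W$ around $\bar z$ such that $M=\operatorname{gph}F\cap W$ is closed, $\sigma_F$ is finite on $M\times Y$, and $\sigma_F(z)\le b$ on $M\setminus N$. In finite dimensions $M$ is compact. So Theorem 2.2 applies to every unit vector, with the same $W$, $b$ and $c$. Taking $v=w/\|w\|$ and $\tau=\|w\|$, we get

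$$y+w\in\operatorname{cl}F(\mathbb B_{c\|w\|}(x))$$

for all $z\in\operatorname{gph}F$ near $\bar z$ and all small $w\ne0$. Proposition 1.5 now applies with $\kappa=c$ and any $\theta\in(0,1)$. Hence $\operatorname{reg}F(\bar x|\bar y)\le c$, and (a) follows.

*Step 3. Sufficiency in* (b).

Let $D_n$ be the set of $v\in Y$ such that

$$y+tv\in\operatorname{cl}F(\mathbb B_{nt}(x))\quad\text{for all }z\in\operatorname{gph}F\cap\mathbb B_{1/n}(\bar z)\text{ and all }t\in(0,1/n).$$

The sets $D_n$ are closed, increase with $n$, and contain $0$. For $v\ne0$, the hypothesis allows us to apply Theorem 2.2 to $v/\|v\|$ on a small closed ball around $\bar z$ inside $W_v$. With $\tau=t\|v\|$, it shows that $v\in D_n$ for large $n$. Thus $Y=\bigcup_nD_n$. By Baire's theorem some $D_n$ contains a ball $\mathbb B_\rho(v_0)$. Increasing $n$, we may assume that $-v_0\in D_n$ as well.

Let $z\in\operatorname{gph}F\cap\mathbb B_r(\bar z)$ and $0<\|w\|\le r$, where $r<\rho/n$, and put $t=\|w\|/\rho$. Since $-v_0\in D_n$, there is $z_1\in\operatorname{gph}F$ with

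$$\|x_1-x\|\le nt,\qquad\|y_1-y+tv_0\|\le\|w\|/4 .$$

If $r$ is small enough, depending only on $n$, $\rho$ and $v_0$, then $z_1\in\mathbb B_{1/n}(\bar z)$. Since $v_0+w/t\in D_n$, there is $z_2\in\operatorname{gph}F$ with

$$\|x_2-x_1\|\le nt,\qquad\|y_2-y_1-tv_0-w\|\le\|w\|/4 .$$

Therefore $\|x_2-x\|\le(2n/\rho)\|w\|$ and $\|y_2-y-w\|\le\|w\|/2$. Proposition 1.5 gives $\operatorname{reg}F(\bar x|\bar y)\le4n/\rho$.

*Step 4. The upper bound in* (c).

A norm on a finite-dimensional space can be approximated, within a factor arbitrarily close to $1$, by norms differentiable away from the origin. This changes both sides of (7) by factors close to $1$ and does not affect the hypotheses. So we assume that the norms of $X$ and $Y$ are differentiable away from the origin.

Let $c$ be a finite number larger than the right side of (7). Choose a closed ball $W$ around $\bar z$ such that $M=\operatorname{gph}F\cap W$ is compact, $D^{\star\star}F(z)$ is surjective for $z\in M$, and

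$$\|D^{\star\star}F(z)^{-1}\|^-\le c\quad\text{for }z\in M\text{ with }x\notin A,\ y\notin B. \tag{14}$$

Let $z_0\in\operatorname{gph}F$ and $\hat y\ne y_0$, and put $\Lambda=c\|\hat y-y_0\|$. We take these points so close to $\bar z$ and $\bar y$ that $\mathbb B_\Lambda(x_0)\times\mathbb B_{\|\hat y-y_0\|}(\hat y)\subset\operatorname{int}W$. Consider the nonincreasing function

$$m(\lambda)=\min\{\|y-\hat y\|\mid z\in M,\ \|x-x_0\|\le\lambda\},\qquad\lambda\ge0 .$$

By (2) it is enough to prove that $m(\Lambda)=0$. Suppose that $m(\Lambda)>0$.

Let $\lambda\in(0,\Lambda)$ be a point of differentiability of $m$, and let $z_\lambda$ be a minimizer. Then $z_\lambda\in\operatorname{int}W$ and $y_\lambda\ne\hat y$. Let $y^*$ be the derivative of the norm at $y_\lambda-\hat y$. The unit vector $e=(\hat y-y_\lambda)/\|\hat y-y_\lambda\|$ satisfies $\langle y^*,e\rangle=-1$.

If $\|x_\lambda-x_0\|<\lambda$, then $z_\lambda$ locally minimizes $\|y-\hat y\|$ on the graph. Hence $\langle y^*,v\rangle\ge0$ for all $(u,v)\in\operatorname{gph}D^{\star\star}F(z_\lambda)$, contrary to surjectivity. So $\|x_\lambda-x_0\|=\lambda$. Let $x^*$ be the derivative of the norm at $x_\lambda-x_0$. The function

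$$z\mapsto\|y-\hat y\|-m(\|x-x_0\|)$$

is nonnegative on $M$, vanishes at $z_\lambda$, and is differentiable there. Consequently

$$\langle y^*,v\rangle-m'(\lambda)\langle x^*,u\rangle\ge0\quad\text{for all }(u,v)\in\operatorname{gph}D^{\star\star}F(z_\lambda).$$

Taking $v=e$, we find that $|m'(\lambda)|\,\|u\|\ge1$ for every $u$ in the nonempty set $D^{\star\star}F(z_\lambda)^{-1}(e)$. Thus $m'(\lambda)\ne0$. By (14), $m'(\lambda)\le-1/c$ unless $x_\lambda\in A$ or $y_\lambda\in B$.

The values $\lambda$ with $x_\lambda\in A$ lie in the null set $\{\|x-x_0\|\mid x\in A\}$. The set $J$ of values with $y_\lambda\in B$ is mapped by $m$ into the null set $\{\|y-\hat y\|\mid y\in B\}$. A real function that is differentiable at each point of a set, and maps it to a null set, has zero derivative almost everywhere on that set [20, Theorem 1]. Since $m'\ne0$ on $J$, the set $J$ is null.

Hence $m'\le-1/c$ almost everywhere on $(0,\Lambda)$. Since $m$ is nonincreasing,

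$$m(\Lambda)\le m(0)+\int_0^\Lambda m'(\lambda)\,d\lambda\le\|y_0-\hat y\|-\Lambda/c=0 .$$

This contradiction completes the proof. □

In infinite dimensions, the equality in (6) can fail for a set that is merely thin.

**Example 3.1.** Let $(q_i)$ list the rationals, each infinitely often, and let $C=\{x\in\ell_1\mid x_i\in\{0,q_i\}\text{ for all }i\}$. Define $F:\ell_1\rightrightarrows\mathbb R$ by $F(x)=\{\sum_ix_i\}$ on the closed set $C$, and $F(x)=\emptyset$ elsewhere. For each $x\in C$ and each rational $q\ne0$ there is $i$ with $q_i=q$ and $x_i=0$. Since also $|\sum_iu_i|\le\|u\|$, we get $\sigma_F(z;v)=|v|$. So the modulus equals $1$ at every point of the graph.

A Lipschitz path $\xi$ in $\ell_1$ is differentiable almost everywhere. Each of its coordinates is locally constant on $\xi^{-1}(C)$, so $\xi'=0$ almost everywhere on that set. Hence $C$ is purely unrectifiable, and the thin set $C\times\mathbb R$ contains the whole graph.

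## 4. Proof of Theorem 1.4

The statement does not depend on the norms of $X$ and $Y$, so we take them Euclidean. Call a subset of $Z$ *small* if it is covered by countably many copies of $N$ and a set of zero length. Countable unions and copies of small sets are small.

**Lemma 4.1.** *There is a bi-Lipschitz $C^1$ embedding $\xi:\mathbb R\to X$ with the following property. For every compact interval $I\subset(-2,2)$, every unit vector $v\in Y$ and every $\theta>0$, there is a Lipschitz map $\eta:I\to Y$ such that $\|\eta'-v\|\le\theta$ almost everywhere and $\{(\xi(s),\eta(s))\mid s\in I\}$ is small.*

**Proof.** Since $N$ is not thin, there is a Lipschitz path $\gamma$ in $Z$ whose image meets $N$ in a set with $h>0$. A Lipschitz path sends null sets, and the set where its derivative vanishes, to sets of zero length. Applying this to the two components of $\gamma$, we see that both components of $\gamma'$ are nonzero on a subset of $\gamma^{-1}(N)$ of positive measure.

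Outside a set of arbitrarily small measure, a Lipschitz map and its derivative agree with a $C^1$ map and its derivative [13, Section 6.6]. After such a replacement and a shift of the parameter, we may assume that $\gamma$ is $C^1$ on $\mathbb R$, that $0$ is a density point of $\gamma^{-1}(N)$, and that $\gamma'(0)=(u_0,v_0)$ with $u_0\ne0$ and $v_0\ne0$.

We describe a perturbation step. Let $\psi:\mathbb R\to Z$ be $C^1$, with both components of $\psi'$ nowhere zero. Let $O\subset\mathbb R$ be bounded and open, and let $\varepsilon>0$. Fix a smooth function $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. For $a\in O$ choose an invertible linear map $L=L_1\times L_2$ with $L\gamma'(0)=\psi'(a)$, and put

$$\psi_a(s)=\psi(a)+L(\gamma(s-a)-\gamma(0)).$$

The function $\psi_a-\psi$ and its derivative vanish at $a$. So for all sufficiently small $r$:

- $[a-r,a+r]\subset O$;
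- the perturbation $\chi((\cdot-a)/r)(\psi_a-\psi)$ has $C^1$ norm less than $\varepsilon$;
- $\psi_a$ maps a compact subset of $[a-r/2,a+r/2]$ of measure at least $r/2$ into a copy of $N$.

By Vitali's theorem, finitely many disjoint intervals $[a-r,a+r]$ of this kind have total length at least $|O|/2$. Add the corresponding perturbations to $\psi$. The path is unchanged outside $O$, and the path and its derivative change by less than $\varepsilon$. The new path maps a compact set $K\subset O$ with $|K|\ge|O|/8$ onto a small set.

Start with $\psi(s)=s(u_0,v_0)$ and $O=(-2,2)$. Repeat the step, each time replacing $O$ by $O\setminus K$, with tolerances whose sum is less than $\frac12\min\{\|u_0\|,\|v_0\|\}$. The paths converge to a $C^1$ path $(\xi,\zeta)$ with

$$\|\xi'-u_0\|\le\|u_0\|/2,\qquad\|\zeta'-v_0\|\le\|v_0\|/2 .$$

In particular $\xi$ is bi-Lipschitz. The sets $K$ cover almost all of $(-2,2)$, and later steps do not change the path on them. So the image of $(-2,2)$ under $(\xi,\zeta)$ is small.

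Given $I$, $v$ and $\theta$, divide $I$ into finitely many intervals $I_j$ and pick $s_j\in I_j$. Choose linear similarities $Q_j$ of $Y$ with $Q_j\zeta'(s_j)=v$; their norms are at most $2/\|v_0\|$. Let $\eta$ be continuous with $\eta'=Q_j\zeta'$ inside $I_j$. For a fine enough division, $\|\eta'-v\|\le\theta$. On each $I_j$ the image of $(\xi,\eta)$ is a copy of the image of $(\xi,\zeta)$, so it is small. □

Fix this $\xi$. We shall construct a continuous function $g:Y\to\mathbb R$ and take

$$\operatorname{gph}F=\{(\xi(s),y)\mid s\ge g(y)\}. \tag{15}$$

*Step 1. The inductive scheme.*

Let $(v_n)$ be a sequence of unit vectors of $Y$ having every unit vector as a cluster point. Put $\theta_n=1/(n+1)$ and

$$C_n=\{tv'\mid0<t<\theta_n,\ \|v'-v_n\|<\theta_n\}.$$

Call a function $f$ *upper calm* if for each $y$ there is a constant $\ell\ge0$ such that $f(y')\le f(y)+\ell\|y'-y\|$ for all $y'$ near $y$. A minimum of finitely many upper calm functions is upper calm. Set

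$$g_0(y)=\|y\|\sin(1/\|y\|),\qquad g_0(0)=0,\qquad\delta_0(y)=\tfrac12\min\{\|y\|,1\}.$$

We construct continuous upper calm functions $g_n$ and continuous functions $\delta_n\ge0$, with zero sets $T_n=\delta_n^{-1}(0)$, such that for $n\ge1$

$$g_{n-1}-\delta_{n-1}/2\le g_n\le g_{n-1}, \tag{16}$$

$$\delta_n(y)=\tfrac12\min\Big\{\delta_{n-1}(y),\ g_n(y)-\inf_{y+C_n}g_n\Big\}, \tag{17}$$

$$\{(\xi(g_n(y)),y)\mid y\in T_n\}\ \text{ is small}. \tag{18}$$

Once a continuous $g_n$ is given, (17) defines a continuous nonnegative function, because $C_n$ is bounded and $0\in\operatorname{cl}C_n$. The function $g_0$ is upper calm, and (18) holds for $n=0$ since $T_0=\{0\}$. Conditions (16) and (17) keep the values of $g_n$ in $[-3/2,1]$.

*Step 2. Construction of $g_n$.*

Write $f=g_{n-1}$, $\delta=\delta_{n-1}$, $T=T_{n-1}$, $\Omega=Y\setminus T$, $v=v_n$ and $\theta=\theta_n$. For $p\in\Omega$ put $a_p=\delta(p)/8$. Choose $0<r_p<\min\{\theta,d(p,T)/2\}$ such that

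$$|f-f(p)|<a_p\quad\text{and}\quad\delta\ge4a_p\quad\text{on }U_p:=\mathbb B_{r_p}(p).$$

Set

$$I_p=[f(p)-a_p,\,f(p)+a_p]\subset(-2,2),\qquad q_p=p+r_pv/2,\qquad\lambda_p=r_p/(16a_p).$$

Lemma 4.1, followed by a dilation and a translation of $Y$, gives a Lipschitz map $\eta_p:I_p\to Y$ such that $(\xi,\eta_p)$ has small image and

$$\eta_p(f(p)-a_p)=q_p,\qquad\|\eta_p'-\lambda_pv\|\le\lambda_p\theta/2\ \text{ a.e.}$$

Define the Lipschitz function

$$\varphi_p(y)=\min_{s\in I_p}\Big\{s+\frac{8}{\theta\lambda_p}\|y-\eta_p(s)\|\Big\}. \tag{19}$$

Since $\lambda_p|I_p|=r_p/8$, both $\eta_p(I_p)$ and $\{\varphi_p<f(p)+a_p\}$ lie in $\mathbb B_{r_p/4}(q_p)\subset\operatorname{int}U_p$.

Let $f_p=\min\{f,\varphi_p\}$ on $U_p$, and $f_p=f$ elsewhere. Then $f_p=f$ outside $\mathbb B_{r_p/4}(q_p)$, so $f_p$ is continuous and upper calm. On $U_p$ we have $\varphi_p\ge f(p)-a_p>f-2a_p\ge f-\delta/2$. Hence $f-\delta/2\le f_p\le f$ everywhere.

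The set $V_p=\{y\in\operatorname{int}U_p\mid q_p\in y+C_n\}$ is an open neighborhood of $p$. Write $\Omega$ as the union of a countable family of compact sets that is locally finite in $\Omega$. Cover each of them by finitely many $V_p$ with $p$ in that set. We obtain a countable set $P\subset\Omega$, with only finitely many points in each compact subset of $\Omega$, such that the sets $V_p$, $p\in P$, cover $\Omega$. Since $r_p<\min\{1,d(p,T)/2\}$, the balls $U_p$, $p\in P$, lie in $\Omega$ and form a locally finite family there. Put

$$g_n=\min\Big\{f,\ \inf_{p\in P}f_p\Big\}.$$

Then (16) holds. On $\Omega$ the minimum is locally finite, so $g_n$ is continuous and upper calm there. At points of $T$ we have $g_n=f$, and both properties follow from (16).

To prove (18), it suffices to consider $y\in T_n\setminus T$. By (17),

$$g_n\ge g_n(y)\quad\text{on }y+C_n. \tag{20}$$

For a point $p\in P$ with $y\in V_p$ we have $g_n(q_p)\le f(p)-a_p<f(y)$. So (20) forces $g_n(y)<f(y)$. Hence, for some possibly different $p\in P$ with $y\in U_p$,

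$$g_n(y)=\varphi_p(y)<f(p)+a_p .$$

Let $s$ attain the minimum in (19), and suppose that $\rho=\|y-\eta_p(s)\|>0$. Put $t=4\rho/\theta$ and $s'=s+t/\lambda_p$. Then $s<s'<\varphi_p(y)$, so $s'\in I_p$ and $t\le\lambda_p|I_p|<\theta$. The point $y'=\eta_p(s')$ satisfies

$$\|y'-y-tv\|\le\theta t/2+\rho<\theta t,\qquad g_n(y')\le s'<g_n(y).$$

This contradicts (20). Therefore $y=\eta_p(s)$ and $g_n(y)=s$. So $(\xi(g_n(y)),y)$ lies in the image of $(\xi,\eta_p)$, and (18) follows.

*Step 3. Properties of the limit.*

By (16) and (17), the functions $g_n$ converge uniformly to a continuous function $g$ with

$$g_n-\delta_n\le g\le g_n\quad\text{for all }n\ge0. \tag{21}$$

Define $F$ by (15). Its graph is closed, since $g$ is continuous and $\xi$ is bi-Lipschitz. Let $z=(\xi(s),y)\in\operatorname{gph}F$. If $s>g(y)$, every pair $(0,v)$ is tangent at $z$, so $\|DF(z)^{-1}\|^-=0$. For $s=g(y)$ there are two cases.

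*Case 1: $y\in T_n$ for some $n$.* Then $g(y)=g_n(y)$ and $g\le g_n$. So there is $\ell\ge0$ with $g(y')\le g(y)+\ell\|y'-y\|$ for $y'$ near $y$. Hence $(\ell\|v\|\xi'(s),v)$ is tangent at $z$ for each $v$, and $\|DF(z)^{-1}\|^-<\infty$. By (18), the points $z$ in this case form a small set.

*Case 2: $y\notin T_n$ for all $n$.* By (17) and (21),

$$\inf_{y+C_n}g\le g_n(y)-2\delta_n(y)<g(y)\quad\text{for all }n\ge1.$$

So $F(\xi(s))$ meets each set $y+C_n$. By the choice of $(v_n)$, every pair $(0,v)$ is tangent at $z$. Thus $\|DF(z)^{-1}\|^-=0$.

Finally, $g(0)=0$, so $0\in F(\bar x)$ for $\bar x=\xi(0)$. Fix a unit vector $e\in Y$, and put

$$y_k=\frac{e}{2\pi k+\pi/2},\qquad y_k'=\frac{e}{2\pi k+\pi}.$$

By (21) with $n=0$, we have $g(y_k)\ge\|y_k\|/2$ and $g(y_k')\le0$. Hence $d(\bar x,F^{-1}(y_k))$ is at least a positive multiple of $1/k$, whereas $d(y_k,F(\bar x))\le\|y_k-y_k'\|=O(k^{-2})$. So $F$ is not metrically regular at $\bar x$ for $0$. □

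## 5. Applications

We first consider constraint systems whose data need not be strictly differentiable.

**Theorem 5.1.** *Let $f:X\to Y$ be continuous and Gâteaux differentiable near $\bar x$, and let $K\subset Y$ be a closed convex cone. Suppose that for each $v\in Y$ there are a neighborhood $U_v$ of $\bar x$ and a $\sigma$-compact purely unrectifiable set $A_v\subset X$ such that the linearized system*

$$v\in\nabla f(x)u+K$$

*has a solution $u=u_v(x)$ for every $x\in U_v$, with $u_v$ bounded on $U_v\setminus A_v$. Then $F=f+K$ is metrically regular at $\bar x$ for every $\bar y\in F(\bar x)$. If $X$ and $Y$ are finite dimensional, the sets $A_v$ need not be $\sigma$-compact.*

**Proof.** The graph of $F$ is locally closed. If $y\in F(x)$ and $k\in K$, then

$$y+f(x+tu)-f(x)+tk\in F(x+tu)\quad\text{for }t>0.$$

So $\nabla f(x)u+K\subset DF(z)(u)$ for $z\in\operatorname{gph}F$ with $x$ near $\bar x$. Apply Theorem 1.3(b) with $N_v=A_v\times Y$, which is negligible by Proposition 2.1. □

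The second application concerns the Denjoy–Clarkson property of gradients. Let $f$ be differentiable on an open subset of $\mathbb R^n$, and let $O\subset\mathbb R^n$ be open. Buczolich [8] proved that $(\nabla f)^{-1}(O)$ is either empty or of positive length; see [15] for refinements. He later showed that for $n=2$ it can be a nonempty Lebesgue null set [9]. Theorem 1.3 shows that positive length is always found on a single curve.

**Theorem 5.2.** *Let $U,O\subset\mathbb R^n$ be open, and let $f:U\to\mathbb R$ be Fréchet differentiable. If $E=\{x\in U\mid\nabla f(x)\in O\}$ is nonempty, then $E$ meets some curve in a set of positive length.*

**Proof.** We may assume that $O$ is an open Euclidean ball with center $p_0$ and radius $\rho$. Suppose that $E$ is purely unrectifiable. The gradient is of the first Baire class, so its restriction to $U\cap\operatorname{cl}E$ has a point of continuity $x_1$.

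If $\nabla f(x_1)\ne p_0$, put $p=p_0$. Otherwise choose $p$ with $\|p-p_0\|=\rho/4$. Let $\mu=\rho-\|p-p_0\|$. In both cases $x_1$ has an open neighborhood $U_1\subset U$ such that

$$0<\|\nabla f-p\|<\mu\ \text{ on }U_1\cap E,\qquad\|\nabla f-p\|\ge\mu\ \text{ on }U_1\setminus E.$$

Let $F=f-\langle p,\cdot\rangle$ on $U_1$, with empty values elsewhere. At each point $z$ of its graph, $DF(z)$ is surjective and $\|DF(z)^{-1}\|^-=1/\|\nabla f(x)-p\|$.

Take $\bar x\in U_1\cap E$ and $\bar y=F(\bar x)$. Theorem 1.3(a) with $N=E\times\mathbb R$ gives $\operatorname{reg}F(\bar x|\bar y)\le1/\mu$. With $N=\emptyset$ it gives $\operatorname{reg}F(\bar x|\bar y)\ge1/\|\nabla f(\bar x)-p\|>1/\mu$, a contradiction. □
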